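# Behavior of Karmarkar's Algorithm on Gaussian Linear Programs at Fixed Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze Karmarkar's original algorithm on Gaussian linear programs in canonical form, with $n$ variables and $m$ equations, where $m/n$ tends to a limit in $(0,1)$. Fix a precision $2^{-q}$, and use either exact line search or steps of a fixed fraction of the way to the boundary. With probability tending to one as $n\to\infty$, every iteration until this precision is reached lowers the potential function by $\Omega(n/\sqrt{\ln n})$. The number of iterations is asymptotic to an explicit multiple of $\sqrt{\ln n}$. For exact line search the multiple is $q\ln 2/\sqrt2+O(1)$, and no step-size rule is asymptotically faster. Todd obtained a decrease of $\Omega(n/\ln n)$, and an anticipated $O(q\ln n)$ iterations, by postulating a distribution afresh at each iteration. Here the problem is drawn only once.

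## 1. Introduction

This paper determines how many iterations Karmarkar's algorithm [13] takes to solve a random linear program to a fixed precision. The worst-case bound for precision $2^{-q}$ is $O(qn)$, and Powell [17] gave examples needing order $n$ iterations. Todd [19] proved that a single iteration lowers the potential by $\Omega(n/\ln n)$ with high probability if the projected cost vector is rotationally symmetric. From this he derived an "anticipated" count of $O(q\ln n)$. Related one-step analyses appear in [15,16]. As Todd points out, the assumptions made at different iterations need not be consistent with any distribution on problems. Dunagan, Spielman and Teng [7] remark that it is unclear whether analyses of this kind can be made rigorous.

The rigorous probabilistic bounds that we know in the literature concern other interior-point methods and grow like a power of $n$. Examples are Ye's $O(\sqrt n\ln n)$ with high probability [20] and the expected $O(n\ln n)$ of Anstreicher et al. [1], both for exact solution. The recent method of Jiang, Kyng and Zöcklein [12] needs only logarithmically many iterations on general problems, but each iteration solves a nonlinear system.

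We draw one Gaussian problem, for which Todd's assumption holds at the first iteration, and follow the unmodified algorithm. Suppose that $m/n\to1-\delta\in(0,1)$ and that each step goes a fraction $\lambda$ of the way to the boundary, with $\lambda=1$ standing for exact line search. For each fixed $q$, we show that with high probability every iteration up to precision $2^{-q}$ lowers the potential by $\Omega(n/\sqrt{\ln n})$. The number $k_q$ of these iterations satisfies
$$\frac{k_q}{\sqrt{\ln n}}\to\frac{I_\delta(q)}{\lambda}\quad\text{in probability},\qquad I_\delta(q)=\frac{\ln2}{\sqrt2}\,q+O_\delta(1),$$
where $I_\delta$ is an explicit integral. No step-size rule improves on the constant $I_\delta(q)$. Our limits are taken with $q$ fixed; we prove no upper bound for a precision growing with $n$, such as exact solution would require.

The proof starts from Bayer and Lagarias' view of the algorithm as a Newton method [2]. We then remove one variable at a time, as in the leave-one-out analysis of regression [8] and the dynamical cavity analysis of first-order methods [5,9]; see [4] for state evolution beyond first-order methods. Two features need additional arguments here: the number of Newton steps is unbounded, and each step size is set by a single extreme component. The limiting optimal value of a closely related random program was found by Stojnic [18].

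Section 2 rewrites the algorithm as an Euler scheme for a central path. Section 3 gives the model and analyzes the iterates for prescribed step sizes, and Section 4 finds the limit of the central path. Section 5 treats the actual step sizes. Section 6 deduces the potential difference and the iteration count.

## 2. Karmarkar's Algorithm

Products and powers of vectors are componentwise, $e$ is the vector of ones, and $\bar x$ is the average of the components of $x$. The problem is
$$(P)\qquad \min c^Tx,\qquad Ax=0,\quad e^Tx=n,\quad x\ge0,$$
where $A$ is $m\times n$, $Ae=0$, $c^Te>0$, and the optimal value is zero. The potential is $f(x)=n\ln c^Tx-\sum_j\ln x_j$.

The algorithm starts at $e$. At an iterate $x$, let $g$ be the projection of $xc$ onto $\{r:A(xr)=0,\ e^Tr=0\}$. The next iterate is the feasible multiple of $x(e-\lambda g/g_{\max})$, where $0<\lambda<1$. A *step-size rule* is any way of choosing the successive values of $\lambda$. Exact line search chooses $\lambda$ to minimize $f$.

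Since $f$ is invariant under scaling, we may normalize the iterates by $c^Tx=c^Te$ instead. They then lie in $e+W$, where $W=\{x:Ax=0,\ c^Tx=0\}$. Precision $2^{-q}$ means that the objective value of the feasible multiple is at most $2^{-q}c^Te$, that is, $\bar x\ge2^q$.

Let $p$ be the projection of $e$ onto $x^{-1}W$. Then $e-p$ is a positive multiple of $g+(c^Tx/n)e$, so $g$ is a positive multiple of $\bar pe-p$. The step becomes
$$x^+=x(e+\alpha p),\qquad \alpha=\frac{\lambda}{(1-\lambda)\bar p-p_{\min}},\tag{1}$$
and
$$f(x)-f(x^+)=\sum_j\ln(1+\alpha p_j),\qquad \|p\|^2=n\bar p\le n.\tag{2}$$

Let the columns of $F$ be a basis of $W$. Define times by $t_0=1$, $\Delta_k=\alpha_kt_k$ and $t_{k+1}=t_k+\Delta_k$. The vectors $u=xp/t$ and $v=(e-p)/x$ solve
$$tu+x^2v=x,\qquad u=Fw,\qquad F^Tv=0.\tag{3}$$
With two auxiliary vectors $y$ and $z$, the iteration reads
$$(x,y,z)^{k+1}=(x,y,z)^k+\Delta_k(u,w,v)^k,\qquad (x,y,z)^0=(e,0,e).\tag{4}$$

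For any $F$ of full column rank, the *central path* is the unique solution, with $x,z>0$, of
$$x=e+Fy,\qquad F^T(z-e)=0,\qquad xz=te.$$
It exists because $x$ minimizes $e^Tx-t\sum\ln x_j$ on $e+\operatorname{range}F$. Its derivative $(u,w,v)$ solves (3), so (4) is Euler's method for this path. Orthogonality of $x-e$ and $z-e$ gives $\bar x+\bar z=1+t$ on the path.

## 3. Probabilistic Analysis of the Iterates

Put $d=n-m-1$ and $\ell=\ln n$. Our only probabilistic assumption is the following.

> **(G)** $d/n\to\delta\in(0,1)$. The rows of $A$ are independent standard Gaussian vectors in $e^\perp$. The cost $c$ is an independent $N(0,I)$ vector, shifted by the multiple of $e$ that makes the optimal value zero.

Let $G$ be $n\times d$, with independent standard Gaussian columns in $e^\perp$. By rotational invariance, we may take the feasible set to be $\{e+Gy\ge0\}$ and the objective to be a positive multiple of $\theta-y_1$, where $\theta$ is the largest feasible $y_1$. We can then use
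$$F=G+\beta ee_1^T\tag{5}$$
with $\beta=\beta_n:=1/\theta$. Section 4 will show that $\beta_n$ tends in probability to
$$\beta^*=\Big(\delta\,\frac{E(b_0+Z)_+}{E(b_0+Z)_-}\Big)^{1/2},\qquad Z\sim N(0,1),\quad P(Z>b_0)=\delta .$$

Fix $T>1$. A *schedule* $\pi$ consists of a number $\beta\in[0,2\beta^*]$ and times $1=t_0\le\dots\le t_K\le T$. Its mesh is $|\pi|=\max\Delta_k$. Its *trajectory* is given by (3)–(5), whether or not the $x^k$ are positive. In this section schedules are deterministic.

We write $C$ and $\gamma$ for large and small positive constants depending on $\delta$ and $T$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $|x|_r=(n^{-1}\sum|x_j|^r)^{1/r}$. For a matrix, $|Q|_r$ is the same norm of its singular values. "With high probability" means with probability tending to one.

We use three standard facts about a standard Gaussian vector $a\in\mathbb R^d$ or a standard Gaussian matrix.

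- An $L$-Lipschitz function has variance at most $L^2$. It deviates from its mean, or from its median, by more than $Ls$ with probability at most $2e^{-s^2/2}$ [14]. A function that is Lipschitz only on a subset is first extended with the same constant.
- For $s\le\sqrt d$, $P(|a^TQa-\operatorname{tr}Q|>s\sqrt d\,\|Q\|)\le2e^{-\gamma s^2}$ [10].
- The singular values of an $n\times k$ matrix, $k\le n$, lie within $\sqrt k+s$ of $\sqrt n$, except with probability $2e^{-s^2/2}$ [6].

**The starting point.** Let $V_0$ be the span of columns $2,\dots,d$ of $G$, and let $g_0$ be the component of the first column orthogonal to $V_0$. Its direction is uniform in $e^\perp$, and $\|g_0\|^2/n\to1-\delta$. We have
$$u^0=\frac{\beta n(\beta e+g_0)}{\beta^2n+\|g_0\|^2},\qquad v^0=e-u^0.\tag{6}$$

**Stability.** Call $G$ *sound* if its singular values lie in $[\gamma_0\sqrt n,\sqrt n/\gamma_0]$ and $\|r_I\|\ge\gamma_0\|r\|$ whenever $|I|\ge(1-\gamma_0)n$ and $r$ lies in $\operatorname{span}(e,G)$ or in $V_0^\perp$.

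For a small constant $\gamma_0<\delta/3$, soundness has probability at least $1-e^{-\gamma n}$. Indeed, each of the two subspaces is distributed as the span of $e$ and at most $(1-\gamma)n$ independent Gaussian columns. Apply the singular value bound to the centered rows in $I$, and take a union bound over $I$. If $G$ is sound, the singular values of $F$ are also of order $\sqrt n$.

Put $C_0=4(1+T)/\gamma_0$. Call $x$ *regular* if $1/C_0\le|x_j|\le C_0$ for all but $\gamma_0n$ indices. Since $\bar x+\bar z\le1+T$ and $xz\ge e$ on a central path, Markov's inequality shows that every point within a small constant $|\cdot|_2$-distance of such a path is regular.

**Lemma 1.** *Let $G$ be sound, $x$ regular and $t\in[1,T]$. The system*
$$tFw+x^2v=r,\qquad F^Tv=-\varphi\tag{7}$$
*has a unique solution, and $\sqrt n\|w\|+\|v\|\le C(\|r/(1+x^2)\|+\|\varphi\|/\sqrt n)$.*

*Proof.* Put $v_0=-F(F^TF)^{-1}\varphi$, $r_1=r/(1+x^2)$, $r_2=r_1-v_0$, $u_1=tFw$ and $v_1=v-v_0$. Then $F^Tv_1=0$ and $u_1-r_1=-x^2(v_1-r_2)$. Hence
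$$\|x(v_1-r_2)\|^2=u_1^Tr_2+r_1^Tv_1-r_1^Tr_2.$$
Restrict the left side to the indices with $1/C_0\le|x_j|\le C_0$ and use soundness. With $B=\|u_1\|+\|v_1\|$ and $B'=\|r_1\|+\|r_2\|$, we get $B^2\le C(BB'+B'^2)$. This proves the bound, and hence uniqueness and existence. ∎

For a solution of (3), put $\xi=1+|u|+|v|$ componentwise. Considering $|x_j|\le1$ and $|x_j|>1$ separately gives $|xv|\le C\xi$. A second solution, marked by primes, satisfies
$$t'F'(w'-w)+x'^2(v'-v)=(x'-x)\big(1-(x+x')v\big)+(tF-t'F')w$$
and $F'^T(v'-v)=(F-F')^Tv$. Suppose that $G$ and $G'$ are sound, $x'$ is regular, and $|\xi|_2$ is bounded. Lemma 1 gives
$$\|w'-w\|+|u'-u|_2+|v'-v|_2\le C\Big(\Big|\frac{\xi(x'-x)}{1+|x'|}\Big|_2+|t'-t|+\frac{\|F'-F\|}{\sqrt n}\Big).\tag{8}$$

Call a trajectory *$M$-tame* if it is well defined and $|\xi^k|_r\le Mr^{4/5}$ for all $k$ and all integers $r\ge2$. Then $\max_j\xi_j^k\le3M\ell^{4/5}$. A subscript $M$ marks constants that depend on $M$. We write $\Lambda$ for any quantity of the form $\exp(C_M\ell^{4/5})=n^{o(1)}$. Distances between points use $|\cdot|_2$ for $x,z,u,v$ and $\|\cdot\|$ for $y,w$.

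**Lemma 2.** *Let $G$ and $G'$ be sound, and let the trajectory of $(G,\pi)$ be $M$-tame. Its $k$th point is within $\min(C_M\varepsilon^{1/2},\Lambda\varepsilon)$ of each of the following:*

*(a) the central point of $F'$ at $t_k$, if $|\pi|+\|F-F'\|/\sqrt n\le\varepsilon$;*

*(b) the $k$th point of a trajectory for $F'$ with regular iterates, if $\sum_j|t_j-t_j'|+\|F-F'\|/\sqrt n\le\varepsilon$.*

*Proof.* We truncate as in Yudovich's uniqueness argument [21]. Since $|x'-x|/(1+|x'|)\le1+|x|$, tameness bounds the first term on the right of (8) by
$$L|x'-x|_2+C_M\exp(-\gamma_ML^{5/4})\qquad(L\ge1).$$
Apply Gronwall's inequality, in case (a) to the linear interpolation of the iterates. The distance is at most $C_Me^{C_ML}(\varepsilon+\exp(-\gamma_ML^{5/4}))$. For small $\varepsilon$, the choice $L=(\ln1/\varepsilon)^{0.9}$ gives the first bound. With $L=3M\ell^{4/5}$ the truncation error is absent, which gives the second. ∎

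By (a), a tame trajectory of small mesh is regular, as are all points near it. Thus regularity in (b) follows by induction when $|\pi|$ and $\varepsilon$ are small.

**Response to a perturbation.** At a solution of (3), define $d\times d$ matrices $\Gamma$ and $J$ by requiring that (7), with right side $r=(1-2xv)F\hat y$ and given $\varphi$, have $w$-component $\Gamma\varphi/n+J\hat y$. Along a trajectory put
$$U_{kj}=(I+\Delta_{k-1}J_{k-1})\cdots(I+\Delta_{j+1}J_{j+1})\qquad(j<k),$$
$$\tau_k=\tfrac1n\operatorname{tr}\Gamma_k,\qquad \tau'_k=\tfrac1n\operatorname{tr}J_k\Gamma_k,\qquad R_{kj}=\tfrac1n\operatorname{tr}J_kU_{kj}\Gamma_j .$$

**Lemma 3.** *Let $G$ be sound and the trajectory $M$-tame and regular. Then $\gamma\le\tau_k\le C$ and $|\tau'_k|\le C$, with constants independent of $M$. Moreover,*
$$|R_{kj}-\tau_k'|\le C_M|\pi|,\qquad |\tau_{k+1}-\tau_k-\Delta_k\tau_k'|\le C_M\Delta_k^2 .$$

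*Proof.* By Lemma 1, $|\xi|_2\le C$, and
$$\mathcal M=\begin{pmatrix}\operatorname{diag}(x^2/t)&F/\sqrt n\\F^T/\sqrt n&0\end{pmatrix}$$
has an inverse of norm at most $C$, whose lower right block is $-\Gamma$. Also, $J$ is $\operatorname{diag}(1-2xv)$ multiplied on both sides by matrices of norm at most $C$. This gives the upper bounds on $\tau$ and $|\tau'|$.

For the lower bound, we may assume by continuity that no $x_j$ vanishes. Then $\Gamma^{-1}=tF^T\operatorname{diag}(x^{-2})F/n$. This form is bounded by $C$ on the subspace where $Fw$ vanishes at the exceptional indices of $x$. That subspace has dimension at least $d/2$, so $\tau\ge\gamma$.

Tameness gives $|J_k|_r\le C_Mr^{4/5}$. Expanding the product and applying Hölder's inequality for singular values,
$$|U_{kj}|_4\le1+\sum_{r\ge1}\frac{T^r}{r!}\big(C_M(4r)^{4/5}\big)^r\le C_M .$$
In one step, $x^2/t$ changes by
$$\Delta\,\frac{x^2}{t^2}(1-2xv)+\Delta^2\,\frac{(u-x/t)^2}{t+\Delta}.$$
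A solution $(\hat w,\hat v)$ of (7) with $r=0$ has $x^2\hat v=-tF\hat w$, so the first-order change of $\Gamma$ is $\Delta J\Gamma$. The second-order resolvent identity therefore gives
$$|\Gamma_{k+1}-(I+\Delta_kJ_k)\Gamma_k|_4\le C_M\Delta_k^2.$$
Telescoping yields $|\Gamma_k-U_{kj}\Gamma_j|_2\le C_M|\pi|$. Taking traces finishes the proof. ∎

The resolvent identity also shows that $\tau$ and $\tau'$ are continuous on tame regular points. If the points, their times and the matrices $F/\sqrt n$ differ by at most $\varepsilon$, then $\tau$ and $\tau'$ differ by at most $\min(C_M\varepsilon^{1/3},\Lambda\varepsilon)$. Here we use $|\cdot|_4\le|\cdot|_2^{1/3}|\cdot|_8^{2/3}$.

**Removing a variable.** Fix $i$, and let $a^T$ be row $i$ of $G$. Delete this row and center the others, obtaining $G^\circ=G_{-i}+ea^T/(n-1)$. Then $G^\circ$ follows our model with $n-1$ rows, and it is independent of $a\sim N(0,(1-1/n)I)$. We mark its trajectory under $\pi$, the *reduced* trajectory, by $\circ$.

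For any $a\in\mathbb R^d$, put $\eta_k=a^Tw^{\circ k}$ and $h_k=a^Ty^{\circ k}$. Define a *scalar recursion*, starting from $x_0=z_0=1$, by
$$\begin{gathered}x_{k+1}=x_k+\Delta_ku_k,\qquad z_{k+1}=z_k+\Delta_kv_k,\qquad t_ku_k+x_k^2v_k=x_k,\\ u_k=\bar u^{\circ k}+\eta_k+\tau_k^\circ(v_k-\bar v^{\circ k})+\sum_{j<k}\Delta_jR^\circ_{kj}(v_j-\bar v^{\circ j}).\end{gathered}\tag{9}$$
The last equation determines $\psi_k:=u_k-\tau_k^\circ v_k$ from the past. Dropping indices,
$$u=\frac{x^2\psi+\tau x}{x^2+t\tau},\qquad v=\frac{x-t\psi}{x^2+t\tau},\qquad p:=1-xv=\frac{t(x\psi+\tau)}{x^2+t\tau}.\tag{10}$$

Suppose that the reduced trajectory is tame and the mesh is small enough, depending on $M$. Lemma 3 and Gronwall's inequality give
$$|u_k|+|v_k|\le C\Big(1+|\eta_k|+\sum_{j<k}\Delta_j|\eta_j|\Big),\tag{11}$$
with $C$ independent of $M$. Differentiating (10) shows likewise that errors in the last equation of (9) are amplified by at most $\exp(C(1+\max|\eta_j|))$. Finally, Lemma 3 and summation give
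$$\begin{aligned}u_k-\bar u^{\circ k}&=\eta_k+\tau^\circ_k(v_k-\bar v^{\circ k})+\tau_k^{\circ\prime}(z_k-\bar z^{\circ k})+\text{error},\\ x_k-\bar x^{\circ k}&=h_k+\tau_k^\circ(z_k-\bar z^{\circ k})+\text{error},\end{aligned}\tag{12}$$
with errors at most $C_M|\pi|(1+\max|\eta_j|)$.

Call $\pi$ *admissible* if $\beta$ and all $t_k$ are multiples of $n^{-3}$ and $|\pi|\le\varepsilon_0$.

**Lemma 4.** *There are $M$ and $\varepsilon_0>0$ such that, for large $n$ and each admissible $\pi$, the following hold with probability at least $1-\exp(-\ell^{8/5}/2)$.*

*(a) $G$ and all $n$ matrices $G^\circ$ are sound. The trajectory is $M$-tame, and the reduced trajectories are $(M+1)$-tame.*

*(b) For all $i$ and $k$, $\|w^k-w^{\circ k}\|\le n^{-1/3}$. Each component $j\ne i$ of $x^k,u^k,v^k$ is within $n^{-1/3}$ of its reduced counterpart. Component $i$ is within $n^{-1/3}$ of the solution of (9).*

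*Proof.* We choose $M$ below, and then $\varepsilon_0$ so small that the preceding estimates apply to $(M+2)$-tame trajectories. We use induction on $t_K$.

If $t_K=1$, then (a) holds with an absolute constant $M$, by (6) and concentration of $|\cdot|_r$ for a Gaussian vector. Otherwise, shorten the last nonzero step by $n^{-3}$ and assume (a) for that schedule. By (8), restoring the step changes each component by at most $n^{-2}$. So all trajectories for $\pi$ are regular and $(M+2)$-tame. We prove (b) from this, and then recover the constant $M$.

Write $\mathrm dx=x_{-i}-x^\circ$, $\mathrm dw=w-w^\circ$, and so on. Let $\zeta$ be $v_i$ minus the average of the other components of $v$. We have $F_{-i}=F^\circ-ea^T/(n-1)$ and $|a^Ty|+|a^Tw|\le\Lambda$. Hence, with errors in Euclidean norm, $\mathrm dx=F^\circ\mathrm dy+O(\Lambda n^{-1/2})$, the same holds for $\mathrm du$ and $\mathrm dw$, and
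$$\begin{aligned}tF^\circ\mathrm dw+x^{\circ2}\mathrm dv&=(1-2x^\circ v^\circ)\,\mathrm dx-\mathrm dx\,(2x^\circ\mathrm dv+v_{-i}\,\mathrm dx)+O(\Lambda n^{-1/2}),\\ F^{\circ T}\mathrm dv&=-\zeta a+O(\Lambda).\end{aligned}$$
Let hats denote the solution obtained by dropping the quadratic term and the errors. Then
$$n\hat w^k=\zeta_k\Gamma^\circ_ka+\sum_{j<k}\Delta_j\zeta_jJ^\circ_kU^\circ_{kj}\Gamma^\circ_ja .$$
Each of $\hat x^k,\hat u^k,\hat v^k$ is a similar combination of vectors $Qa/\sqrt n$. The coefficients have absolute sum at most $\Lambda$, and the matrices $Q$ depend only on $G^\circ$ and have norm at most $\Lambda$. By independence, outside an event of probability $n^{O(1)}\exp(-\ell^{8/5})$:

- the vectors $\hat x^k,\hat u^k,\hat v^k$ have all components at most $\Lambda n^{-1/2}$ in absolute value;
- $|\eta_k|\le C\ell^{4/5}$;
- $a^T\hat w^k=\tau_k^\circ\zeta_k+\sum_{j<k}\Delta_jR^\circ_{kj}\zeta_j+O(\Lambda n^{-1/2})$.

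Put $E_k=\sqrt n\|\mathrm dy^k-\hat y^k\|$ and $E'_k=\sqrt n\|\mathrm dw^k-\hat w^k\|+\|\mathrm dv^k-\hat v^k\|$. As long as $E_k\le n^{-2/5}$, we have $\|\mathrm dx^k\|_\infty\le Cn^{-2/5}$ and $\|\mathrm dx^k\|\le\Lambda$. The quadratic term then has norm at most $o(1)(E_k+E_k')+\Lambda n^{-1/2}$. Lemma 1 gives
$$E_k'\le C_M\ell^{4/5}E_k+\Lambda n^{-1/2},\qquad E_{k+1}\le E_k+\Delta_kE_k'.$$
Since $E_0=0$, it follows that $E_k+E_k'\le\Lambda n^{-1/2}$ for all $k$. Substituting in $u_i=\beta w_1+a^Tw$ shows that component $i$ obeys (9) with error $\Lambda n^{-1/2}$. Stability of (9) proves (b).

Let $\Omega$ be the event obtained so far; by induction its probability exceeds $0.9$. By (11), $\max_i\xi_i^k\le C\ell^{4/5}$ on $\Omega$, and $E(|\xi^k|_r^r1_\Omega)\le(C\sqrt r)^r$. These constants do not depend on $M$.

For $2\le r\le\ell$, Lemma 2(b) shows that $\|(\xi^k)^{r/2}\|$ is a Lipschitz function of $G$ on $\Omega$, with constant $\Lambda(C\ell^{4/5})^{r/2}$. By Markov's inequality, its extension has median at most $2\sqrt n(C\sqrt r)^{r/2}$. Thus on $\Omega$, except with probability $2e^{-\ell^2/2}$,
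$$|\xi^k|_r\le C\sqrt r+C\ell^{4/5}e^{-\ell/(2r)}\le C_1r^{4/5}.$$
For $r>\ell$ the bound on the maximum suffices. As $C_1$ does not depend on $M$, we may take $M\ge C_1$. Part (b) then gives $(M+1)$-tameness of the reduced trajectories. There are at most $Tn^3$ induction steps, so the failure probabilities sum to less than $\exp(-\ell^{8/5}/2)$. ∎

From now on $M$ is fixed. On the event of Lemma 4, $\tau^\circ-\tau$ and $\tau^{\circ\prime}-\tau'$ are $o(1)$, uniformly in $i$. Indeed, the matrices $\mathcal M$ differ by one bordering row and column and by a perturbation of norm $O(n^{-1/4})$.

**The first steps.** Put $s_k=t_k-1$. On a tame admissible trajectory, (8) bounds $|u^k-u^0|_2+|v^k-v^0|_2$ by $Cs_k$. The corresponding $|\cdot|_4$-norms are then $O(s_k^{1/3})$. Subtracting the two systems (3) gives
$$F(w^k-w^0)+(v^k-v^0)=-2s_ku^0v^0+O(s_k^{4/3})$$
in $|\cdot|_2$. Therefore
$$w^k=w^0+s_kw_*+O(s_k^{4/3}),\qquad w_*=-2(F^TF)^{-1}F^T(u^0v^0).\tag{13}$$

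With high probability, the Gram determinant of $w^0$ and $w_*$ is at least $\gamma$ for all $\beta\in[\beta^*/2,2\beta^*]$. To see this, note from (6) that $\|u^0\|\ge\gamma\sqrt n$, and that the distance from $Fw_*$ to the span of $u^0$ is at least $\gamma$ times the length of the projection of $g_0^2$ onto $V_0$. Given $g_0$, the space $V_0$ is uniformly distributed in $\{e,g_0\}^\perp$. That length is therefore of order $\sqrt n$.

## 4. Probabilistic Analysis of the Central Path

**A scalar family.** For $\kappa>0$ and $Z\sim N(0,1)$, put
$$S=b+Z,\qquad D=\sqrt{S^2+4\kappa},\qquad X=\frac{D+S}2,\qquad Y=\frac{D-S}2,$$
where $b=b(\kappa)$ is determined by $E(Y/D)=\delta$. This is the usual smoothing parametrization of $XY=\kappa$; see [3]. Bars on random variables denote expectations, and dots denote derivatives in $\kappa$ at fixed $Z$.

Gaussian integration by parts gives
$$X=\bar X+(1-\delta)Z+N,\qquad Y=\bar Y-\delta Z+N,$$
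where $N$ is orthogonal to $1$ and $Z$. Define $\rho>0$ by
$$\rho^2=-\operatorname{Cov}(X,Y)=\bar X\bar Y-\kappa=\delta(1-\delta)-EN^2.\tag{14}$$

We claim that $\dot\rho>0$. The function $\dot X=(1+\dot bX)/D$ has $Z$-derivative $(2\kappa\dot b-S)/D^3$, so it first increases and then decreases. As $\dot N=\dot X-E\dot X$ is orthogonal to $1$ and $Z$, it is positive exactly on a bounded interval. Subtract from the strictly convex function $X$ its chord over this interval. This shows that $E(N\dot N)=E(X\dot N)<0$, which proves the claim.

Given $\kappa$, choose a constant $\omega\in(\rho/\bar Y,\bar X/\rho)$, and define for nearby values of $\kappa$
$$\sigma=\frac1{\bar X-\omega\rho},\qquad \varsigma=\frac1{\bar Y-\rho/\omega},\qquad x=\sigma X,\qquad z=\varsigma Y,\qquad t=\kappa\sigma\varsigma.\tag{15}$$
Then $x-1=\sigma(\omega\rho+(1-\delta)Z+N)$ and $z-1=\varsigma(\rho/\omega-\delta Z+N)$. By (14),
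$$E(x-1)(z-1)=E\dot x(z-1)=E(x-1)\dot z=0,\qquad E\dot x\dot z=\sigma\varsigma(\dot\rho^2+\operatorname{Var}\dot X)>0.\tag{16}$$
Since $\dot x/x+\dot z/z=\dot t/t$ and $E(\dot x/x)=E\dot x/t$, we obtain
$$\dot t\,E\dot x=t^2E(\dot x/x)^2+tE\dot x\dot z>0.$$
Similarly $\dot t\,E\dot z>0$. Now
$$1-1/\bar x=\omega\rho/\bar X,\qquad 1-1/\bar z=\rho/(\omega\bar Y),\tag{17}$$
so $\rho/\bar X$ and $\rho/\bar Y$ have nonzero derivatives everywhere. Both tend to zero as $\kappa\to\infty$, because $D\ge2\sqrt\kappa$ gives $\bar X\ge2(1-\delta)\sqrt\kappa$ and $\bar Y\ge2\delta\sqrt\kappa$. Hence both are strictly decreasing.

From now on take $\omega=\beta^*/\sqrt\delta$, the common value of $\rho/\bar Y$ and $\bar X/\rho$ at $\kappa=0$. Then (15) is defined for all $\kappa>0$, and $t=\bar x+\bar z-1$ decreases from $\infty$ to $1$. As functions of $t$, both $\bar x$ and $\bar z$ increase from $1$ to $\infty$, with positive derivatives. Also $\bar Y=\rho/(\rho/\bar Y)$ increases with $\kappa$, so $\varsigma=\bar z/\bar Y$ increases with $t$.

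**Identification of the limit.** Apply Lemma 4 with $\beta^*$ rounded to the grid and all steps equal to $n^{-3}$. By Lemma 2(a), this trajectory is componentwise within $n^{-2}$ of the central path for $\beta^*$.

Consider the averages of $x,z,u,v$, the numbers $\tau,\tau'$, and the inner products among the vectors $y,w$ at any two times. They are bounded and equicontinuous in time. At fixed times they are $\Lambda n^{-1/2}$-Lipschitz in $G$ on the event of Lemma 4. Along a subsequence, they therefore converge uniformly in probability to deterministic limits. It suffices to work along such a subsequence, since our final constants will not depend on it.

Primes now denote derivatives in $t$; by Lemma 3, this agrees with the notation $\tau'$. Let $H(t)$ be the centered Gaussian process with covariance $\lim y(s)^Ty(t)$. It is continuously differentiable in mean square. By (12), one component of the central path converges in law to the positive solution of
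$$xz=t,\qquad x-\bar x=H+\tau(z-\bar z),\tag{18}$$
jointly with its derivatives $u=x'$ and $v=z'$. Concentration and tameness show that averages of products of components converge to the corresponding expectations. In particular, $x-1$ and $x'$ are orthogonal to $z-1$ and $z'$, even at different times.

The projection onto $x^{-1}\operatorname{range}F$ has trace $d$. By the Sherman–Morrison formula, its $i$th diagonal entry is $\tilde\tau z_i/(x_i+\tilde\tau z_i)$, where
$$\tilde\tau=F_i^T\Big(\sum_{j\ne i}\frac{z_j}{x_j}F_jF_j^T\Big)^{-1}F_i=a^T\Gamma^\circ a/n+o(1)=\tau+o(1)$$
and $F_j^T$ is row $j$ of $F$. Thus $E[\tau z/(x+\tau z)]=\delta$. At $t=1$, this together with (6) and (18) gives
$$\tau(1)=\frac\delta{1-\delta},\qquad \bar x'(1)=\frac{\beta^{*2}}{\beta^{*2}+1-\delta},\qquad x'(1)=\bar x'(1)+(1-\delta)H'(1).$$

For $t>1$, the standard deviation $\sigma$ of $H(t)$ is positive. Otherwise $y\to0$, so $x=1$ and $z=t$, contradicting $Ex'(1)(z-1)=0$. Put $Z_t=H(t)/\sigma$, $\varsigma=\sigma/\tau$ and $\kappa=t\tau/\sigma^2$. Then (18) and the trace identity say that $x=\sigma X$ and $z=\varsigma Y$.

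Write $B_1=(\bar x-1)/\sigma$ and $B_2=(\bar z-1)/\varsigma$. Since $Z_t'$ is independent of $Z_t$, the orthogonality relations become
$$B_1B_2=\rho^2,\qquad B_1B_2'=B_1'B_2=-\kappa'E(N\dot N).$$
So $B_1/B_2$ is constant. Letting $t\downarrow1$ shows that $B_1>0$ and that the constant is $\beta^{*2}/\delta=\omega^2$. The limit is therefore exactly the family (15). In particular,
$$\sigma'/\sigma-\tau'/\tau=\varsigma'/\varsigma\ge0.\tag{19}$$

We can now verify that $\beta_n\to\beta^*$. On the finite central path for $\beta^*$, the point $x/\bar x$ is feasible for (P). Also $z>0$ and $G^Tz=-\beta^*n(\bar z-1)e_1$. Pairing $z$ with an optimal solution gives the upper bound in
$$1-1/\bar x\le\beta^*\theta\le(1-1/\bar z)^{-1},$$
and feasibility gives the lower bound. Since $T$ is arbitrary, $\theta\to1/\beta^*$ in probability.

**The rate function.** Write $H'=\sigma'Z_t+\nu\tilde Z_t$, where $\nu\ge0$ and $\tilde Z_t$ is standard normal and independent of $Z_t$. By (16), the relation $Ex'z'=0$ becomes
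$$\kappa\nu^2ED^{-2}=\sigma^2\kappa'^2(\dot\rho^2+\operatorname{Var}\dot X).$$
Define
$$\mu(t)=\frac{\nu}{\sqrt{2t\tau}}=\frac{|\kappa'|}{\kappa}\Big(\frac{\dot\rho^2+\operatorname{Var}\dot X}{2ED^{-2}}\Big)^{1/2}.\tag{20}$$
This function is positive, continuous and bounded on $(1,T]$. Let $\kappa_q$ solve $\omega\rho/\bar X=1-2^{-q}$, and let $T_q=t(\kappa_q)$, so that $\bar x(T_q)=2^q$. Set
$$I_\delta(q)=\int_1^{T_q}\mu\,dt=\int_{\kappa_q}^\infty\Big(\frac{\dot\rho^2+\operatorname{Var}\dot X}{2ED^{-2}}\Big)^{1/2}\frac{d\kappa}\kappa.\tag{21}$$

As $\kappa\to0$, we have $b\to b_0$, $L_1:=ED^{-1}=O(\ln1/\kappa)$, and $ED^{-2}\ge\gamma\kappa^{-1/2}$. Implicit differentiation and integration by parts give
$$\dot b=\frac{E(SD^{-3})}{2\kappa ED^{-3}}=\frac{bL_1-1+2\delta}{\delta b+\bar Y-2\kappa L_1},\qquad E\dot X=L_1+(1-\delta)\dot b,\qquad E\dot Y=L_1-\delta\dot b .$$
The denominator tends to the normal density at $b_0$. So these three quantities and $\dot\rho$ are $O(\ln1/\kappa)$. The square root in (21) is therefore $2^{-1/2}+O(\kappa^{1/4}\ln1/\kappa)$.

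The same formulas give $\bar XE\dot Y-\bar YE\dot X\to1-2\delta$. By (14) and (17), the $\kappa$-derivatives of $1/\bar x$ and $1/\bar z$ then tend to $\delta/\rho(0)^2$ and $(1-\delta)/\rho(0)^2$. Consequently,
$$\bar x'(t)\to1-\delta\ \text{ and }\ t\mu(t)\to2^{-1/2}\ \text{ as }t\to\infty,\qquad I_\delta(q)=\frac{\ln2}{\sqrt2}\,q+O_\delta(1).\tag{22}$$

**Two sign properties.** For $1<t\le T$,
$$EH'(1)Z_t>0\ge EH'(1)\tilde Z_t.\tag{23}$$
Indeed, $Ex'(1)(z(t)-1)=0$ shows that $EH'(1)Z_t$ is a positive constant times $\rho$. This decreases in $t$, and $Z_t'=(\nu/\sigma)\tilde Z_t$.

Next, there is $s_*>0$ such that
$$EH(t')Z_t>0\ge EH(t')\tilde Z_t\qquad\text{whenever }1<t'\le t\le T,\ t-t'\le s_*.\tag{24}$$
For $t$ bounded away from $1$, this follows by continuity from $\sigma>0$, $EH(t)\tilde Z_t=0$ and $EH'(t)\tilde Z_t=\nu>0$.

For $t=1+s$ with $s$ small, (13) gives $H'(1+r)=H'(1)+rH_*+O(r^{4/3})$, with $H'(1)$ and $H_*$ linearly independent. This proves the first inequality in (24) and shows that $\nu\ge\gamma s$. Using $EH(t)\tilde Z_t=0$, we find
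$$EH'(1+r)\tilde Z_t=(r-s/2)\,EH_*\tilde Z_t+O(s^{4/3})\qquad(0\le r\le s).$$
Taking $r=s$ shows that $EH_*\tilde Z_t\ge\gamma$. Integrating from the nearer end of $[0,s]$ proves the second inequality.

## 5. Probabilistic Analysis of the Step Size

The actual schedule depends on the data. To handle this, call a schedule *short* if $K\le\ell^{0.55}$. There are $\exp(O(\ell^{1.55}))$ short admissible schedules, so with high probability Lemma 4 holds for all of them at once. Consider any short initial part of the actual run with mesh below $\varepsilon_0/2$. Rounding its times and $\beta_n$ to the grid changes each component by at most $n^{-2}$, by Lemma 2(b).

Call a short admissible schedule *fine* if $|\pi|\le\varepsilon_n$ and $|\beta-\beta^*|\le\varepsilon_n$. Here $\varepsilon_n\ge\ell^{-1/4}$ is any sequence tending to zero; we will enlarge it finitely many times. By Lemmas 2 and 4, the averages, inner products, $\tau$ and $\tau'$ of all fine trajectories, full or reduced, are with high probability uniformly within $o(1)$ of their limits in Section 4.

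**The largest components.** Group the short admissible schedules by $K$ and by the values of $\beta$ and the $t_k$ rounded to multiples of $\ell^{-5}$. There are $n^{o(1)}$ groups. Choose a representative of each.

By a union bound, for every $i$, $k$ and representative, the projection of row $a$ onto the span of $w^{\circ k}$ and $y^{\circ k}$ has length at most $(1+o(1))\sqrt{2\ell}$. For any other member of a group, these two vectors differ from those of the representative by $O(\ell^{-2})$, by Lemma 2(b). A union bound over all short schedules shows that the inner product of $a$ with each such difference is at most $\ell$ times its length. So with high probability, for all $i$, $k$, short admissible schedules and bounded real $r$,
$$|\eta_k-rh_k|\le(1+o(1))\sqrt{2\ell}\,\|w^{\circ k}-ry^{\circ k}\|+o(1).\tag{25}$$
In particular, (11) gives $\|p^k\|_\infty\le C\sqrt\ell$.

For the exact constant, take a fine schedule and a scalar sequence with $\max|\eta_j|\le C\sqrt\ell$. Use the limiting $\tau=\tau(t_k)$ in the definition of $\psi_k$, so that (10) remains exact. Then (12) becomes
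$$\psi_k=\eta_k+\tau'z_k+o(\sqrt\ell),\qquad x_k-\tau z_k=h_k+o(\sqrt\ell).\tag{26}$$
Suppose that $x_0,\dots,x_k>0$. Direct calculation gives
$$\frac{t_{j+1}}{x_{j+1}}=\frac{t_j}{x_j}+\frac{\Delta_jv_j}{1+\alpha_jp_j},\qquad \frac{t_k}{x_k}-z_k=-\sum_{j<k}\frac{\Delta_j\alpha_jp_jv_j}{1+\alpha_jp_j}.\tag{27}$$
The product $p_jv_j$ is positive only when $0<p_j<1$. Hence
$$z_k\le t_k/x_k+o(\sqrt\ell).\tag{28}$$

Fix $s_0>0$ and let $t_k\ge1+s_0$. If $x_k\notin[\ell^{-1/4},\ell^{1/4}]$, then (10) gives $p_k=o(\sqrt\ell)$. Otherwise (26) and (28) give $h_k\ge-o(\sqrt\ell)$, and by (19),
$$\psi_k=\eta_k-(\tau'/\tau)h_k+o(\sqrt\ell)\ge\eta_k-(\sigma'/\sigma)h_k-o(\sqrt\ell).$$
Since $x/(x^2+t\tau)\le1/(2\sqrt{t\tau})$, in both cases
$$-p_k\le\frac{t_k}{2\sqrt{t_k\tau}}\,\big|\eta_k-(\sigma'/\sigma)h_k\big|+o(\sqrt\ell).\tag{29}$$
The components of the actual run are positive, and they satisfy (26) whenever the rounded schedule is fine. For such a run, (25), (29) and (20) give
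$$-p^k_{\min}\le(t_k\mu(t_k)+o(1))\sqrt\ell\qquad(t_k\ge1+s_0).\tag{30}$$

It remains to show that the actual schedule is fine and that (30) is attained. Both follow from the next lemma, which turns a solution of the scalar recursion into an actual component.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. Let $\pi$ be short and admissible, and let $x_*,u_*$ be numbers. Suppose that, with probability at least $1/2$, $G^\circ$ is sound, its trajectory is $(M+1)$-tame, and there is a segment $\Sigma$ in the ball $\|a\|\le(1-\varepsilon)\sqrt{2\ell}$ with this property: whenever $\max_j|\tilde a^Tw^{\circ j}|\le\ell^{1/4}$, some $a\in\tilde a+\Sigma$ gives $x_K=x_*$ and $u_K\le u_*$ in (9). Then, with probability at least $1-2\exp(-\ell^{8/5}/2)$, some $i$ has*
$$|x_i^K-x_*|\le3/\ell,\qquad u^K_i\le u_*+3/\ell .$$

*Proof.* Condition on such a $G^\circ$. Write $\Sigma\subset a_0+\mathbb Ra_1$, with $a_0\perp a_1$ and $\|a_1\|=1$. The allowed vectors $\tilde a\perp a_1$ form a symmetric set of Gaussian measure at least $1/2$. Translating a symmetric set by $a_0$ multiplies its measure by at least $\exp(-(1+o(1))\|a_0\|^2/2)$.

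For each such $\tilde a$, stability of (9) gives an interval of length $1/\Lambda$ in the direction $a_1$ on which both conclusions hold with tolerance $1/\ell$. So they hold with probability at least $n^{-(1-\varepsilon)^2-o(1)}$.

Let $\chi(x,u)\in[0,1]$ be an $O(\ell)$-Lipschitz cutoff equal to $1$ within tolerance $2/\ell$ and to $0$ beyond $3/\ell$. On the event of Lemma 4, the function $(\sum_i\chi(x_i^K,u_i^K)^2)^{1/2}$ is $\Lambda$-Lipschitz in $G$. Its nonnegative extension has second moment at least $n^\varepsilon$ and variance at most $\Lambda^2$. Concentration shows that it is positive except with probability $e^{-\ell^2}$. ∎

This probability is large enough for a union bound over all short schedules.

**The early steps are small.** We claim that there is $s_1>0$ such that $p^K_{\min}\to-\infty$ in probability, uniformly over short admissible schedules with $s:=t_K-1\le s_1$ and $\beta\ge\beta^*/2$.

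Fix a level $L$. By (6), a positive fraction of the components of $p^0$ lie below $-L-1$. By (8), $|p^K-p^0|_1\le Cs$. So $p^K_{\min}\le-L$ when $s$ is at most some $s_0=s_0(L)>0$.

Now let $s_0\le s\le s_1$, and put $B=\gamma s\sqrt\ell$. For $|\vartheta|\le1$, choose $a$ in the span of $w^{\circ0}$ and $w_*^\circ$ with $a^Tw^{\circ0}=\vartheta B$ and $a^Tw^\circ_*=-B/s$. The Gram determinant bound gives $\|a\|\le\sqrt\ell$ if $\gamma$ is small. After any allowed perturbation $\tilde a$, (9), (11) and (13) give
$$\psi_j=B\big(\vartheta-(t_j-1)/s+O(s^{1/3})+o(1)\big).$$
Take a small constant $\varepsilon$, and then $s_1$ so small that the error terms in parentheses are below $\varepsilon/2$. Let $\vartheta$ range over $[-1,1-\varepsilon]$.

At $\vartheta=-1$, all $\psi_j$ are negative, so (10) gives $x_K\le1+Cs<2$. At $\vartheta=1-\varepsilon$, the sequence $x_j$ increases while $t_j-1\le(1-2\varepsilon)s$, and it gains at least $\gamma Bs$. Afterwards it loses at most $4\varepsilon^2Bs+C$. Thus $x_K>2$ if $\varepsilon$ was chosen small enough.

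Some intermediate $\vartheta$ therefore gives $x_K=2$. There $\psi_K\le-\varepsilon B/2$, so $u_K\le-\gamma\varepsilon B$. Lemma 5 proves the claim.

By (1), $\alpha_k\le1/|p_{\min}^k|$ when $p^k_{\min}<0$. Induction on $k$ now shows that the actual steps with $t_k\le1+s_1$ and $k\le\ell^{0.55}$ are uniformly $o(1)$.

**The bound (30) is attained.** We may assume $s_*\le s_1$ in (24). We advance through finitely many windows $[t^*,t^*+s_*]$, beginning with $t^*=1$. Consider a fine schedule ending at $t=t_K\ge1+s_0$ in the current window. Suppose that
$$\alpha_j\,t_j\mu(t_j)\sqrt\ell\le1+\varepsilon_n\qquad\text{whenever }1+\varepsilon_n\le t_j\le t^*,\ j<K.\tag{31}$$
This condition is empty for the first window.

Fix a small $\varepsilon>0$. Let $a_1,a_2$ be obtained by orthonormalizing $y^{\circ K},w^{\circ K}$, and take
$$\Sigma=\{\sqrt{2\ell}\,(\vartheta a_1-(1-2\varepsilon)a_2):|\vartheta|\le\varepsilon\}.$$
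On $\tilde a+\Sigma$,
$$h_j=\sqrt{2\ell}\;E\big[H(t_j)(\vartheta Z_t-(1-2\varepsilon)\tilde Z_t)\big]+o(\sqrt\ell),$$
and the same holds for $\eta_j$ with $H'$ in place of $H$. We first show, in three stages, that at $\vartheta=\varepsilon$ all $x_j$ are positive and $x_K\to\infty$. Constants in these stages may depend on $\varepsilon$ and $s_0$.

*Initial stage.* By (23) and (26), there is $s_2>0$ such that $\psi_j\ge\gamma\sqrt\ell$ for $t_j\le1+s_2$. In this range (10) gives $x_j\ge1+\gamma(t_j-1)\sqrt\ell$. So $v_j=O(1)$ once $t_j-1\ge\ell^{-1/4}$, and hence $z_j=o(\sqrt\ell)$.

*Middle stage.* Let $1+s_2<t_j\le t^*$. As long as the sequence is positive, (29) gives $-p_j\le(1-\varepsilon+o(1))t_j\mu(t_j)\sqrt\ell$. By (31), $1+\alpha_jp_j\ge\varepsilon/2$, so positivity persists. The first identity in (27) and the bound (11) then give $\gamma/\sqrt\ell\le x_j\le C\sqrt\ell$.

We claim that $\sum\alpha_j|p_j|=o(\sqrt\ell)$ over this stage. By (26), $\psi_j/\sqrt\ell$ is, up to $o(1)$, an equicontinuous function of $t_j$. Given $r>0$, divide the stage into a bounded number of intervals, on each of which either $|\psi_j|\le r\sqrt\ell$ or $\psi_j$ has constant sign. By (10), intervals of the first kind contribute at most $C(1+r\sqrt\ell)$ in total. On an interval of the second kind, either all $p_j>0$ or all $p_j\le1$. Since $\alpha_j|p_j|\le C$, its contribution is at most
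$$C+C\Big|\sum\ln(1+\alpha_jp_j)\Big|=O(\ln\ell),$$
because the sum telescopes. As $r$ is arbitrary, the claim follows.

In this stage $\Delta_j|v_j|\le C$. The second identity in (27) therefore gives $z_j\ge-o(\sqrt\ell)$.

*Final stage.* For $t_j>\max(t^*,1+s_2)$, (24) gives $h_j\ge\gamma\sqrt\ell$. As long as $z_j\ge-o(\sqrt\ell)$, (26) gives $x_j\ge\gamma\sqrt\ell$, and so $v_j=O(1)$. Thus $z_j$ changes by $O(1)$ in total, and these bounds persist to $j=K$. If $t_K$ falls in the initial stage, or equals $t^*$, the same bounds on $x_K$ already apply. Hence $x_K\to\infty$.

Now decrease $\vartheta$ from $\varepsilon$ to $-\varepsilon$. If some $x_j$ vanishes on the way, then $x_K=0$ at that point, because zero is absorbing in (9). Otherwise all $x_j$ are positive at $\vartheta=-\varepsilon$. There $h_K\le-\gamma\sqrt\ell$, and (26) and (28) force $x_K=o(1)$.

In either case, some $\vartheta$ gives $x_K=x_*:=\sqrt{t\tau(t)}$. At this point
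$$\psi_K=\eta_K-(\tau'/\tau)h_K+o(\sqrt\ell)\le-(\nu(t)-C\varepsilon)\sqrt{2\ell},$$
with $C$ independent of $\varepsilon$. Also $u_K=\psi_K/2+O(1)$ by (10). Apply Lemma 5, use $p=tu/x$, and let $\varepsilon\downarrow0$. We obtain
$$-p^K_{\min}\ge(t\mu(t)-o(1))\sqrt\ell.\tag{32}$$

We apply this to the actual run by induction on $k$. In the first window, the steps are already known to be $o(1)$. In each later window, (32) makes the next step $O(\ell^{-1/2})$, so the rounded schedule stays fine. At the end of a window, $s_0$ was arbitrary and $\alpha_j\le1/|p^j_{\min}|$. So (32) yields (31) for the next window, after enlarging $\varepsilon_n$.

Finally, $\bar p^k=1-\overline{x^kv^k}$ is within $o(1)$ of $1-Exz'=Ex'z=\bar x'(t_k)$. This establishes the following result, in which $\bar x(t)$ and $\mu(t)$ are given by (15) and (20).

**Theorem 1.** *Assume (G), and fix $T>1$ and $s_0>0$. For any step-size rule, with high probability and uniformly over $k\le(\ln n)^{0.55}$ with $t_k\le T$,*
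$$\|p^k\|_\infty\le C\sqrt{\ln n},\qquad p^k_{\min}\to-\infty,\qquad \bar x^k=\bar x(t_k)+o(1),\qquad \bar p^k=\bar x'(t_k)+o(1).$$
*If also $t_k\ge1+s_0$, then*
$$-p^k_{\min}=(t_k\mu(t_k)+o(1))\sqrt{\ln n}.$$

## 6. Probabilistic Analysis of Potential Difference

Let $\phi(\alpha)=\sum_j\ln(1+\alpha p_j)$ be the potential difference (2). Always $\phi(\alpha)\le\alpha n\bar p$. If $1+\alpha p_{\min}\ge\varepsilon$, then
$$\phi'(\alpha)=n\bar p-\alpha\sum_j\frac{p_j^2}{1+\alpha p_j}\ge n\bar p\,(1-\alpha/\varepsilon).$$
By Theorem 1, every feasible $\alpha$ is $o(1)$. So $\phi$ is still increasing at any fixed fraction of the way to the boundary, and exact line search takes $\alpha=(1-o(1))/|p_{\min}|$. Writing $\lambda=1$ for this rule, both it and the fixed-fraction rules satisfy
$$\alpha_k=(1+o(1))\frac{\lambda}{|p^k_{\min}|},\qquad f(x^k)-f(x^{k+1})=(1+o(1))\,\alpha_kn\bar p^k.\tag{33}$$

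In particular $\Delta_k\ge\gamma\lambda/\sqrt\ell$. Time $T$ is therefore passed within $O(\sqrt\ell)$ iterations, and the restriction on $k$ in Theorem 1 is inactive. Take $T=T_q+1$. Since $\bar x(t)$ is strictly increasing, precision $2^{-q}$ is first reached at time $T_q+o(1)$.

For $t_k\le2$, use Theorem 1 with $T=2$, whose constants depend only on $\delta$. On $[2,\infty)$, the ratio $\bar x'/(t\mu)$ is bounded away from zero by (22). We obtain:

**Theorem 2.** *Assume (G). Use a fixed fraction $\lambda\in(0,1)$, or use exact line search and put $\lambda=1$. There is $\gamma_\delta>0$, depending only on $\delta$, such that for each fixed $q>0$, with probability tending to one, every iteration until precision $2^{-q}$ is reached satisfies*
$$f(x^k)-f(x^{k+1})\ge\gamma_\delta\,\lambda\,\frac{n}{\sqrt{\ln n}}.$$
*For each fixed $s_0>0$, those with $t_k\ge1+s_0$ satisfy*
$$f(x^k)-f(x^{k+1})=(1+o(1))\,\lambda\,\frac{\bar x'(t_k)}{t_k\mu(t_k)}\,\frac n{\sqrt{\ln n}}.$$
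*The coefficient $\bar x'(t)/(t\mu(t))$ tends to $\sqrt2\,(1-\delta)$ as $t\to\infty$.*

To count iterations, note that Theorem 1 and (33) give $\Delta_k\mu(t_k)\sqrt\ell=\lambda+o(1)$ when $t_k\ge1+s_0$. Summing over $k$ produces a Riemann sum for (21). The earlier iterations number at most $C(s_0+o(1))\sqrt\ell/\lambda$, and we let $s_0\downarrow0$.

For an arbitrary rule, we still have $\Delta_k\mu(t_k)\sqrt\ell\le1+o(1)$ for $t_k\ge1+s_0$ during the first $\ell^{0.55}$ iterations. The same summation then gives a lower bound.

**Corollary.** *Assume (G) and fix $q>0$. Let $k_q$ be the number of iterations needed to reduce the objective value by the factor $2^{-q}$. For the rules of Theorem 2,*
$$\frac{k_q}{\sqrt{\ln n}}\to\frac{I_\delta(q)}\lambda\quad\text{in probability},$$
*where $I_\delta(q)=q\ln2/\sqrt2+O_\delta(1)$ is given by (21). For every step-size rule, $k_q\ge(I_\delta(q)-o(1))\sqrt{\ln n}$ with high probability.*

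The order $n/\sqrt{\ln n}$ cannot be obtained from Todd's symmetry assumption alone. If $m=0$ and the cost is Gaussian, that assumption holds at $e$, but $c=g+|g_{\min}|e$. One step then lowers the objective by a fraction at most $\|g\|^2/(n|g_{\min}|g_{\max})=O(1/\ln n)$, and so lowers the potential by only $O(n/\ln n)$. The larger decrease in Theorem 2 comes from the constraints, which keep $\bar p$ bounded away from zero while $\|p\|_\infty=O(\sqrt{\ln n})$.
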